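# Universal Orbit-Equivariant Graph Neural Networks with Optimal Max-Orbit up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network can treat similar nodes differently only after extra labels are appended to its input. Removing all symmetries of a graph $G$ takes $D(G)$ label values, where $D(G)$ is its distinguishing number. Message passing may need more, since it confuses nodes even in graphs with no symmetry. We prove that the excess is bounded: there is an absolute constant $C$ such that every finite undirected node-labelled graph has a colouring with $D(G)+C$ colours after which 1-WL separates all nodes. As a consequence, a fixed layer with $D(G)+C$ output values, followed by a standard graph neural network (GNN), is orbit-equivariant on all such graphs. On any finite domain, this architecture expresses every orbit-equivariant function, up to rearrangement within orbits. No layer with fewer than $D(G)$ values per orbit achieves this, whichever equivariant model follows it. These are existence results: the constant is very large and we give no efficient algorithm.

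## 1 Introduction

Graph neural networks (Gilmer et al., 2017) are equivariant, so they give equal outputs to nodes in the same orbit of the automorphism group. This rules out tasks such as replacing one of three interchangeable atoms in a molecule. Morris et al. (2024) introduced *orbit-equivariance* for these tasks. It requires only that the multiset of outputs on each orbit be independent of the node ordering. They measure how far a function departs from equivariance by its `max-orbit`, the number of distinct values it can place on one orbit.

Their two new architectures are guaranteed to be orbit-equivariant only when the Weisfeiler-Leman algorithm (1-WL) finds the true orbits, and the expressive power of both was left open. One uses as many identifiers as there are nodes in an orbit. The other has bounded `max-orbit`, and it performed poorly in their experiments when the bound was raised. This suggests a basic question: *how much symmetry breaking must be supplied before ordinary message passing can do the rest?*

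Group theory gives a lower bound. The appended labels must destroy every non-trivial automorphism, and the least number of colours that does so is the distinguishing number $D(G)$ (Babai, 1977; Albertson & Collins, 1996). However, a GNN sees only what 1-WL sees (Morris et al., 2019; Xu et al., 2019), and 1-WL can perceive symmetry where none exists. Indeed, no fixed dimension of WL identifies all graphs without symmetries (Neuen & Schweitzer, 2018). There is thus no evident reason for $D(G)$ to control what a GNN needs.

Standard universality results give every node its own identifier (Loukas, 2020; Abboud et al., 2021; Sato et al., 2021) or separate all nodes with equal attributes (Dasoulas et al., 2020). Pellizzoni et al. (2024) study the sample complexity of such schemes, Arvind et al. (2016) study how many nodes must be individualized, and Nerem et al. (2026) analyze independent random colours from a finite palette. Kaba & Ravanbakhsh (2023) and Lawrence et al. (2025) develop symmetry breaking for general equivariant models. On graphs that 1-WL identifies, it finds the orbits of every coloured version (Kiefer et al., 2015; Arvind et al., 2017), so $D(G)$ colours suffice; Cheng (2025) studies $D(G)$ on this class. For general graphs, we know of no published upper bound in terms of $D(G)$, even when $D(G)=1$.

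We answer the question up to an additive constant. We prove that every graph has a colouring with $D(G)+C$ colours from which 1-WL derives a unique identifier for each node, and that $C=0$ fails for every value of $D(G)$. From this we obtain an architecture that is orbit-equivariant with no assumption on 1-WL and is universal on finite domains. Its symmetry-breaking layer has the least possible `max-orbit` on each graph, up to the additive constant. All proofs are in Appendix A.

## 2 Background

**Graphs** Graphs are finite, non-empty, simple, undirected and node-labelled, and isomorphisms preserve labels. The *orbits* of $G$ are those of its automorphism group $\mathrm{Aut}(G)$, and $G$ is *rigid* if this group is trivial. A *$k$-colouring* is any map $c:V(G)\to[k]=\{1,\dots,k\}$; adjacent nodes may share a colour. We write $(G,c)$ for $G$ with the colours appended to its labels.

**Equivariance** A permutation $\pi$ acts on graphs and node labellings by moving node $v$ to $\pi(v)$. A node-labelling function $f$ is *equivariant* if $f(\pi\cdot G)=\pi\cdot f(G)$. It is *orbit-equivariant* if
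$$\{\!\{f(\pi\cdot G)_{\pi(v)}\mid v\in r\}\!\}=\{\!\{f(G)_v\mid v\in r\}\!\}$$
for all $G$, all $\pi$ and all orbits $r$ of $G$. Its `max-orbit` *on $G$* is the largest number of distinct values of $f(G)$ on an orbit.

**1-WL** A partition of the nodes is *equitable* if nodes in the same class have the same label and equally many neighbours in every class. 1-WL computes the coarsest equitable partition, called the *stable partition*. This is the estimate of the orbits that Morris et al. (2024) call orbit-1-WL. A partition is *discrete* if all its classes are singletons.

**Graph Neural Networks** We consider message-passing GNNs with global readouts and MLP updates. They are equivariant. For any finite set of graphs, some GNN gives two nodes equal outputs exactly when they share a class of the stable partition of the disjoint union of these graphs (Morris et al., 2019; Xu et al., 2019).

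## 3 Individualizing Colourings

We compare colourings that remove all symmetry with colourings that let message passing tell all nodes apart.

**Definition 1.** *A colouring $c$ of $G$ is **rigid** if $(G,c)$ is rigid, and **individualizing** if the stable partition of $(G,c)$ is discrete. Let $R_k(G)$ and $I_k(G)$ count the rigid and the individualizing $k$-colourings. Let $D(G)$ and $D_{\mathrm{WL}}(G)$ be the least $k$ with $R_k(G)>0$ and $I_k(G)>0$, respectively.*

The orbits form an equitable partition, so individualizing colourings are rigid. Hence $I_k(G)\le R_k(G)$ and $D(G)\le D_{\mathrm{WL}}(G)$. The two numbers can differ at every level.

**Proposition 1.** *For every $k\ge1$ there is a graph $G$ with $D(G)=k$ and $D_{\mathrm{WL}}(G)>k$.*

Our main result shows that the difference is bounded.

**Theorem 1.** *There is an absolute constant $C$ such that $I_{k+C}(G)\ge R_k(G)$ for every graph $G$ and every $k\ge 1$. In particular,*
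$$D(G)\le D_{\mathrm{WL}}(G)\le D(G)+C.$$

The constant does not depend on the size, degree or WL dimension of the graph. For example, one palette of $C+1$ colours individualizes every rigid graph. A palette of $C+5$ colours works whenever $\mathrm{Aut}(G)$ is solvable, since then $D(G)\le5$ (see Babai, 2021, Lemma 12.4).

## 4 A Universal Orbit-Equivariant Architecture

Consider models of the form $G\mapsto g(G,\kappa(G))$, where $\kappa$ is a fixed symmetry-breaking layer and $g$ is a trainable GNN. Say that a model *expresses* $f$ on $G$ if its output has the same multiset of values as $f(G)$ on every orbit. This is the criterion by which Morris et al. (2024) score predictions.

**Theorem 2.** *Let $C$ be as in Theorem 1. There is an orbit-equivariant function $\kappa$, defined on all graphs and taking values in $[D(G)+C]$ on $G$, for which the following hold.*

1. *For every GNN $g$, the model $g(G,\kappa(G))$ is orbit-equivariant.*
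2. *For every orbit-equivariant $f$ with real vector outputs on a finite domain closed under permutation, there is a GNN $g$ such that $g(G,\kappa(G))$ expresses $f$ on the whole domain.*

*Conversely, let $f$ be an orbit-equivariant function that numbers the nodes of each orbit $r$ by $1,\dots,|r|$. If $h$ is any node-labelling function, $g$ is any equivariant function, and $g(G,h(G))$ expresses $f$ on $G$, then the `max-orbit` of $h$ on $G$ is at least $D(G)$.*

The lower bound allows an arbitrarily powerful equivariant model and a separate alphabet for each orbit. The upper bound uses ordinary message passing and one alphabet for the whole graph. Even so, they differ by at most $C$.

The layer $\kappa$ colours one representative of each isomorphism class and transports the colouring to the other members. This use of canonicalization is standard (see Lawrence et al., 2025). What Theorem 1 adds is that so small an alphabet can be read by a GNN.

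## 5 Overview of the Proof

**Linear tests** Suppose 1-WL fails to separate $u$ and $v$. Then every colour class is orthogonal to a certain invariant subspace containing $e_u-e_v$. We call the support of this subspace the *zone* of the pair, in analogy with the distinguishing sets of Babai (1981). If a zone is large, random colours are likely to separate the pair. Russell & Sundaram (1998) use the corresponding principle for automorphisms.

**Decomposition** If small zones connect every class, we show by a spectral argument that the graph falls apart once its dense pairs of classes are complemented. Such complementations appear in Goldberg (1983) and Kiefer et al. (2015). Iterating gives a tree of pieces and a sparse list of linear tests. A colouring is individualizing if it passes the tests and gives different colourings to the members of each large family of isomorphic sibling pieces. These families reflect true symmetries, so $D(G)$ limits their size.

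**Colouring** Giving the tests a separate coordinate of the colour would multiply the palette by a constant. To pay only additively, we count inequivalent colourings from the bottom of the tree upwards, as Arvind et al. (2008) do for planar graphs. Constantly many extra colours increase the count by a factor $1+\Theta(1/k)$ per node. This pays for all small tests, and for making a fixed set of colours frequent in every large test. Subdividing only those colours then handles the large tests.

## 6 Conclusion

Up to an additive constant, the automorphism group determines how many label values a universal orbit-equivariant GNN needs. The incompleteness of 1-WL has no larger effect on this number. We do not know the best constant. Proposition 1 gives $C\ge1$, and it would be interesting to know whether $D_{\mathrm{WL}}(G)\le D(G)+1$ always holds.

**Limitations** Our constant is far too large for practical use, and we report no experiments. We give no efficient way to find the colourings. Moreover, $\kappa$ followed by 1-WL yields a canonical ordering, so evaluating $\kappa$ is at least as hard as graph canonization. The GNN in Theorem 2 depends on the finite domain, and we do not bound its size. Directed edges and edge labels are not treated.

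## References

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

M. O. Albertson and K. L. Collins. Symmetry breaking in graphs. *Electronic Journal of Combinatorics*, 3:R18, 1996.

N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

V. Arvind, C. T. Cheng, and N. R. Devanur. On computing the distinguishing numbers of planar graphs and beyond: a counting approach. *SIAM Journal on Discrete Mathematics*, 22, 2008.

V. Arvind, F. Fuhlbrück, J. Köbler, S. Kuhnert, and G. Rattan. The parameterized complexity of fixing number and vertex individualization in graphs. arXiv:1606.04383, 2016.

V. Arvind, J. Köbler, G. Rattan, and O. Verbitsky. Graph isomorphism, color refinement, and compactness. *Computational Complexity*, 26, 2017.

L. Babai. Asymmetric trees with two prescribed degrees. *Acta Mathematica Academiae Scientiarum Hungaricae*, 29, 1977.

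L. Babai. On the order of uniprimitive permutation groups. *Annals of Mathematics*, 113, 1981.

L. Babai. Asymmetric coloring of locally finite graphs and profinite permutation groups: Tucker's conjecture confirmed. arXiv:2110.08492, 2021.

C. T. Cheng. Breaking the symmetries of amenable graphs. arXiv:2507.09710, 2025.

G. Dasoulas, L. Dos Santos, K. Scaman, and A. Virmaux. Coloring graph neural networks for node disambiguation. *IJCAI*, 2020.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, 1945.

R. Frucht. Graphs of degree three with a given abstract group. *Canadian Journal of Mathematics*, 1, 1949.

J. Gilmer, S. S. Schoenholz, P. F. Riley, O. Vinyals, and G. E. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.

M. K. Goldberg. A nonfactorial algorithm for testing isomorphism of two graphs. *Discrete Applied Mathematics*, 6, 1983.

S.-O. Kaba and S. Ravanbakhsh. Symmetry breaking and equivariant neural networks. arXiv:2312.09016, 2023.

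S. Kiefer, P. Schweitzer, and E. Selman. Graphs identified by logics with counting. *MFCS*, 2015.

H. Lawrence, V. Portilheiro, Y. Zhang, and S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. *ICLR*, 2025.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

M. Morris, B. Cuenca Grau, and I. Horrocks. Orbit-equivariant graph neural networks. *ICLR*, 2024.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

D. Neuen and P. Schweitzer. An exponential lower bound for individualization-refinement algorithms for graph isomorphism. *STOC*, 2018.

P. Pellizzoni, T. H. Schulz, D. Chen, and K. Borgwardt. On the expressivity and sample complexity of node-individualized graph neural networks. *NeurIPS*, 2024.

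A. Russell and R. Sundaram. A note on the asymptotics and computational complexity of graph distinguishability. *Electronic Journal of Combinatorics*, 5:R23, 1998.

R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Proofs

### A.1 Proposition 1

**Proposition.** *For every $k\ge1$ there is a graph $G$ with $D(G)=k$ and $D_{\mathrm{WL}}(G)>k$.*

*Proof.* The Frucht graph is connected, 3-regular and rigid, and has 12 nodes (Frucht, 1949). Let $G$ consist of $k^{12}$ disjoint copies of it. A colouring is rigid exactly when the copies receive different colourings, so $D(G)=k$. A rigid $k$-colouring uses every colouring of the Frucht graph, so some copy is monochromatic. Taking this copy as one class and all other nodes as singletons gives an equitable partition that is not discrete. □

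### A.2 Theorem 1

**Theorem.** *There is an absolute constant $C$ such that $I_{k+C}(G)\ge R_k(G)$ for every graph $G$ and every $k\ge1$.*

Lemmas 1–3 reduce the problem to linear tests, and Lemmas 4 and 5 construct the colourings. We use four standard facts; see Alon & Spencer (2016) for the first two.

- **Local lemma.** Let finitely many events $E_i$ be determined by independent variables, and write $j\sim i$ if $j\neq i$ and $E_j$ shares a variable with $E_i$. If $z_i\in[0,1)$ and $\Pr[E_i]\le z_i\prod_{j\sim i}(1-z_j)$ for all $i$, then no event occurs with probability at least $\prod_i(1-z_i)$. In particular, all events can be avoided if each has probability at most $p$ and at most $d$ neighbours, and $ep(d+1)\le1$.
- **Chernoff bound.** A sum of independent $\{0,1\}$ variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Littlewood-Offord bound** (Erdős, 1945). A uniformly random subset sum of $n$ non-zero reals takes any given value with probability at most $n^{-1/2}$.
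- **Maclaurin's inequality.** If $h$ terms are drawn uniformly without replacement from a list of non-negative reals with mean $\mu$, their expected product is at most $\mu^h$.

**Tests** Vectors are real and indexed by nodes. We write $e_v$ for a unit vector and $1_S$ for an indicator vector. A *test* is a non-zero vector, and its *size* is the size of its support. A colouring *passes* a test if the entries of the test have non-zero sum on some colour class. Subdividing colours preserves passing. A finite list of tests is *$a$-sparse* if, for every positive integer $\ell$, each node lies in the support of at most $\ell^a$ tests of size at most $\ell$.

**Flips** Let $P$ be an equitable partition of a graph $H$. For each unordered pair of classes $X,Y$, possibly equal, complement the edges between $X$ and $Y$ if more than half of the possible edges are present. Label each node by its class, and call the result $H^P$. The following facts are immediate from the definitions.

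- A refinement of $P$ is equitable in $H$ if and only if it is equitable in $H^P$.
- Every automorphism of $H^P$ is an automorphism of $H$.
- The restriction of an equitable partition to a connected component is equitable.

**Zones** Let $A$ be the adjacency matrix of $H$, and let $\Pi_X$ be the coordinate projection onto $X$. Let $\mathcal A_P$ be the algebra generated by $A$ and the $\Pi_X$ with $X\in P$. It is closed under transposition and grows when $P$ is refined. For $u,v$ in one class, put
$$W_P(u,v)=\mathcal A_P(e_u-e_v).$$
The *zone* of $u,v$ is the union of the supports of the vectors in $W_P(u,v)$. We call $P$ *$t$-tight* if every class is connected by the pairs whose zones have at most $t$ nodes.

**Lemma 1.** *Let $t\ge37$ be an integer and let $P$ be a $t$-tight equitable partition of $H$. Then every component of $H^P$ meets every class in at most $t^{13}$ nodes.*

*Proof.* Write $F=H^P$. Let $U$ be the space of vectors with sum zero on every class. It is $\mathcal A_P$-invariant, because its orthogonal complement is. By tightness, $U$ is a sum of invariant subspaces $W$, each supported on at most $t$ nodes. This has the following consequence.

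$(*)$ Let $R$ be a union of classes, and let $L=\Pi_RL\Pi_R$ be a symmetric matrix that agrees on $U$ with an element of $\mathcal A_P$. Then every eigenspace of $L$ on $\Pi_RU$ is spanned by vectors with at most $t$ non-zero entries.

Indeed, the spaces $\Pi_RW$ sum to $\Pi_RU$, and each is $L$-invariant and hence spanned by eigenvectors.

**The degrees of $F$ are at most $d:=2t^2$.** An eigenvector of $A$ with at most $t$ non-zero entries has eigenvalue at most $t$ in absolute value. So $(*)$, applied to $A$, gives $\|A(e_u-e_v)\|^2\le2t^2$ for all $u,v$ in a class $X$.

Suppose node $y$ has $h$ neighbours in $X$ in the graph $F$. Then $h\le|X|/2$, and $h\le(|X|-1)/2$ if $y\in X$. The number of ordered pairs $(u,v)\in X^2$ with $A_{yu}\ne A_{yv}$ is $2(h+1)(|X|-1-h)$ if $y\in X$ and the edges inside $X$ were complemented. Otherwise it is $2h(|X|-h)$. Both numbers are at least $h|X|$. Summing over $y$, the common $F$-degree $d_X$ of the nodes of $X$ satisfies
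$$|X|^2d_X\le\sum_{u,v\in X}\|A(e_u-e_v)\|^2\le2t^2|X|^2.$$

**Big classes induce small components.** Call a class *big* if it has at least $t^9$ nodes. Join two big classes if $F$ has an edge between them, and let $R$ be the union of the classes in one connected component of this auxiliary graph. Let $L$ be the Laplacian of $F[R]$, padded with zeros. All-ones blocks vanish on $U$, and degrees in $F[R]$ are constant on classes, so $(*)$ applies to $L$.

Suppose first that $F[R]$ is connected, and work in $\mathbb R^R$. Let $\theta$ be the least eigenvalue of $L$ on $\Pi_RU$. Choose a unit eigenvector $x$ for $\theta$ with at most $t$ non-zero entries. Some entry has absolute value at least $t^{-1/2}$, and a path of at most $t$ edges leads from it to a zero entry. Cauchy-Schwarz along this path gives $\theta=\langle x,Lx\rangle\ge t^{-2}$.

Let $E$ be the orthogonal projection onto the vectors that are constant on classes. It commutes with $L$. Hence $L'=L-\theta(I-E)$ is positive semidefinite, and $\|L'\|\le\|L\|\le2d$. Let $y=|x|$ entrywise. Then $\langle y,Ly\rangle\le\theta$ and $\|Ey\|^2\le\|y\|_1^2/t^9\le t^{-8}$. Therefore $\langle y,L'y\rangle\le\theta t^{-8}$, and so $\|L'y\|^2\le2d\theta t^{-8}$. Since $\theta\le2d$,
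$$\|Ly-\theta y\|^2\le(\|L'y\|+\theta\|Ey\|)^2\le8d\theta t^{-8}.$$
The vector $Ly-\theta y$ has at most $t(d+1)$ non-zero entries, and they sum to $-\theta\|y\|_1\le-\theta$. Thus $\theta^2\le t(d+1)\cdot8d\theta t^{-8}$. This gives $\theta\le36t^{-3}<t^{-2}$, a contradiction.

So $F[R]$ is disconnected. Let $S$ be one of its components. Counting edges between adjacent classes shows that $|S\cap X|/|X|$ is the same for all classes $X\subseteq R$. Hence $1_S-(|S|/|R|)1_R$ lies in $\Pi_RU\cap\ker L$, and it is non-zero on $S$. By $(*)$, some vector in $\ker L$ with at most $t$ non-zero entries is non-zero on $S$. It is constant on $S$, so $|S|\le t$.

**Conclusion.** Only classes $X$ with more than $t^{13}$ nodes need attention. Take the set $R$ containing $X$. Each component of $F[R]$ meets the classes of $R$ proportionally and has at most $t$ nodes, so all classes in $R$ have at least $t^{12}$ nodes. A class adjacent in $F$ to one of them has at least $t^{12}/d\ge t^9$ nodes, and so also lies in $R$. The components of $F$ that meet $X$ are therefore components of $F[R]$, and they have at most $t$ nodes. □

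**Lemma 2.** *Let $t\ge37$ be an integer and let $P_0$ be an equitable partition of $H$ with classes of size at most $t^{26}$. There are a $t$-tight equitable refinement $P$ of $P_0$ and a list of tests such that:*

1. *each test has size at least $t$, and each node lies in at most $t^{106}$ supports;*
2. *if $c$ passes all the tests, then every equitable partition of $(H,c)$ that refines $P_0$ also refines $P$.*

*Proof.* Start with $P=P_0$. While $P$ is not $t$-tight, take a class that is not connected by the pairs with zones of at most $t$ nodes, and split it into the resulting components. Record each pair $p=\{u,v\}$ separated by this split, together with the space $W_p=W_P(u,v)$ and its zone $Z_p$ from before the split. Then pass to the coarsest equitable refinement.

The process ends with a $t$-tight partition. Each pair is recorded at most once, lies within a class of $P_0$, and has $|Z_p|>t$. Order the pairs as they were recorded.

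**Any choice of tests $x_p\in W_p$ gives property 2.** Let $Q$ be an equitable partition of $(H,c)$ that refines the current $P$. The vectors constant on $Q$-classes form an $\mathcal A_P$-invariant space, and it contains the indicator of each colour class. If $u,v$ share a $Q$-class, these indicators are therefore orthogonal to $W_P(u,v)$. Since $c$ passes the tests, $Q$ separates every pair recorded at this step. So $Q$ refines the split partition, and hence its coarsest equitable refinement. Induction gives the claim.

**Choosing the tests.** Put $s=t^{26}$ and $r=ts$. For the rest of the proof, "class" means a class of $P_0$. For each $p$, choose $t$ nodes of $Z_p$ and let $\mathcal Y_p$ be the set of their classes. For each $Y\in\mathcal Y_p$, fix a non-zero vector $w_{p,Y}\in\Pi_YW_p\subseteq W_p$. An earlier pair $p'$ is a *$Y$-predecessor* of $p$ if $Y\in\mathcal Y_p\cap\mathcal Y_{p'}$ and $\langle w_{p,Y},w_{p',Y}\rangle\ne0$. We make two observations.

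(a) If $p'=\{u,v\}$ is a $Y$-predecessor of $p$, then $Z_p$ contains $u$ or $v$. To see this, write $w_{p',Y}=a(e_u-e_v)$ with $a$ in the earlier algebra. Then $a^{\top}w_{p,Y}\in W_p$ has different entries at $u$ and $v$.

(b) Suppose that every pair $p$ in some set has $Y\in\mathcal Y_p$ and has fewer than $r$ $Y$-predecessors in that set. Then the set has at most $rs$ pairs. Indeed, we can greedily put its pairs into $r$ bins so that no pair shares a bin with one of its $Y$-predecessors. Each bin gives pairwise orthogonal non-zero vectors in $\mathbb R^Y$.

Suppose $p$ has at least $r$ $Y$-predecessors for some $Y$. Fix such a $Y$, and say that $p$ *borrows through $Y$* from the latest $r$ of them. Each node is in fewer than $s$ recorded pairs, so by (a) these predecessors contain at least $t$ distinct nodes of $Z_p$. Let $\mathcal Y'_p$ be the set of classes of $t$ such nodes. If $p$ does not borrow, let $\mathcal Y'_p=\mathcal Y_p$.

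Let $x_p$ be a vector of $W_p$ with support exactly $Z_p\cap\bigcup\mathcal Y'_p$; a generic vector in the projection of $W_p$ onto these classes will do. It has size at least $t$.

It remains to count the pairs $p$ with a given class $X$ in $\mathcal Y'_p$. By (b), at most $rs$ of them do not borrow. Each of the others borrows from a pair $p'\subseteq X$ through some $Y\in\mathcal Y_{p'}$, and there are at most $ts^2/2$ choices of $(p',Y)$. All pairs that borrow from $p'$ through $Y$ are later than $p'$, and each has fewer than $r$ $Y$-predecessors later than $p'$. By (b), there are at most $rs$ of them. The total is at most $rs(1+ts^2/2)\le t^2s^4=t^{106}$. □

**Hierarchies** Put $t_j=37^{2^j}$. A *piece of level $j$* is a graph whose partition by labels is equitable and has classes of size at most $t_j^{26}$.

For a piece $H$ of level $j\ge1$, apply Lemma 2 to this partition with $t=t_j$. The components of $H^P$ are the *children* of $H$. By Lemma 1 they are pieces of level $j-1$, because $t_j^{13}=t_{j-1}^{26}$. Continuing to level 0 gives a tree of pieces, which we call a *hierarchy*. Any partition and tests that satisfy Lemma 2 may be used at each piece.

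A *family* is an isomorphism class of children of one piece. A family with $m$ members of $s$ nodes each is *heavy* if $m>s^{260}$, and *light* otherwise. In particular, a heavy family has at least two members. The *tests of a piece* are:

- (T1) at positive levels, the tests from Lemma 2;
- (T2) $1_{H'}-1_{H''}$ for each unordered pair of distinct children in the same light family;
- (T3) at level 0, $e_u-e_v$ for each unordered pair of distinct nodes with the same label.

**Lemma 3.** *Every hierarchy has the following properties.*

1. *Its tests have size at least 2 and form a 262-sparse list.*
2. *Suppose a test of a piece $H$ has size $\ell$, and its support meets a proper descendant of $H$ that belongs to a heavy family with $m$ members of $s$ nodes. Then $s\le\ell^{1/10}$ and $ms\le\ell^{27}$.*
3. *A colouring of the root is individualizing if it passes all tests and makes the members of each heavy family pairwise non-isomorphic.*

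*Proof.* (1) The size bound is immediate. Fix a node $v$ and $\ell\ge2$, and count the tests of size at most $\ell$ whose supports contain $v$. The node lies in one piece per level, so (T1) contributes at most $\sum_{t_j\le\ell}t_j^{106}\le2\ell^{106}$.

The pieces that contain $v$ and have a sibling all have different sizes. One of size $s$ gives fewer than $s^{260}$ tests of type (T2), each of size $2s$. So (T2) contributes at most $\ell^{261}$. Finally, (T3) contributes at most $37^{26}\le\ell^{136}$. The sum is at most $\ell^{262}$.

(2) It suffices to show $m\le\ell^{26}$, since $s^{260}<m$. Let $j$ be the level of $H$. The members of a family all meet a common label class of their parent, so $m\le t_j^{26}$. This settles (T1), where $\ell\ge t_j$. For (T2), the whole heavy family lies inside $H'$ or $H''$, so $m\le\ell$. Pieces with tests of type (T3) have no descendants.

(3) Let $Q$ be the stable partition of the coloured root. By Lemma 2 and the facts about flips, induction down the tree shows that $Q$ restricts to an equitable partition of each coloured piece $H$ and, at positive levels, of $H^P$.

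We now show, going up the tree, that each restriction is discrete. At level 0 this follows from (T3). Suppose it holds for the children of $H$, and that distinct children $H',H''$ meet the same class of $Q$. Both are connected, so by equitability they meet exactly the same classes, once each. Matching nodes in the same class is then a colour-preserving isomorphism from $H'$ to $H''$. Thus they belong to one family. If it is heavy, this contradicts the hypothesis. If it is light, the colouring fails the test $1_{H'}-1_{H''}$. □

**Good colourings** Fix a hierarchy in which the subtrees of the members of each family are copies of one another under fixed isomorphisms. For a positive integer $k$, put
$$\lambda=8\cdot10^{1164},\qquad B=4\lambda,\qquad K=k+2\lambda.$$
A test is *small* if its size is at most $K^{6/5}$, and *large* otherwise.

A *module* is the root or a member of a heavy family. The *own pieces* of a module $M$ are $M$ and the descendants that can be reached without entering another module. Its *own tests* are the tests of these pieces. Its *own families* are the heavy families among their children. These families are pairwise disjoint, and the nodes of $M$ outside them are *free*.

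We define valid and good colourings recursively. A $K$-colouring of $M$ is *valid* if:

- (V1) it passes every small own test;
- (V2) for every large own test, of size $\ell$, and every set of $B$ colours, at least $\ell^{1/20}$ nodes of the support have a colour in that set;
- (V3) the members of each own family have good, pairwise non-isomorphic colourings.

A colouring is *good* if it is the image of a valid one under an automorphism of $M$. Goodness is preserved by permutations of the colours and by all isomorphisms between members of a family. We also have:

$(\dagger)$ For every good colouring of $M$, there is a hierarchy rooted at $M$ in which it is valid on every module.

To obtain this hierarchy, work downwards and replace the subtree of each module by its image under the relevant automorphism.

Let $N(M)$ be the number of isomorphism classes of good $K$-colourings of $M$. Let $\rho(M)=R_k(M)/|\mathrm{Aut}(M)|$ be the number of isomorphism classes of rigid $k$-colourings.

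**Lemma 4.** *There is an absolute constant $k_0$ such that, for $k\ge k_0$, every module $M$ satisfies $N(M)\ge e^{\lambda/K}\rho(M)$.*

*Proof.* We use induction up the tree. Throughout, $K$ is larger than a suitable absolute constant.

We may assume $\rho(M)>0$. Any permutation that maps the members of a family to one another by isomorphisms, and fixes all other nodes, is an automorphism of $M$. This follows by applying the facts about flips along the tree. A rigid colouring of $M$ therefore gives the members of a family rigid, pairwise non-isomorphic colourings. So an own family with $m$ members isomorphic to $M'$ has $m\le\rho(M')\le N(M')$.

Colour $M$ at random, using one independent *variable* for each free node and each own family. A free node receives a uniform colour. A family receives a uniformly random sequence of $m$ distinct isomorphism classes of good colourings. Each member then independently receives a uniform colouring from its class. Thus (V3) always holds.

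For an own test $x$, let $E_x$ be the event that (V1) or (V2) fails for $x$. Let $\ell$ be the size of $x$, and let $\nu\le\ell$ be the number of variables that meet its support. We claim that
$$\Pr[E_x]\le z_x\,e^{-\lambda\nu/K},\qquad\text{where }z_x=\frac{\lambda}{2K\ell^{291}}.\tag{1}$$

**Large tests.** Form a subset $T$ of the support as follows. Include all its free nodes. In each own family that meets the support, identify the members by the fixed isomorphisms, choose the position that lies in the support most often, and include the support nodes at that position. By Lemma 3(2), $|T|\ge\max(\nu,\ell^{9/10})$.

Fix a set of $B$ colours, and let $X$ count the nodes of $T$ that have one of them. Each node has a uniform colour, since goodness is invariant under permutations of the colours. Given the isomorphism classes chosen for a family, its contribution to $\mathbb E[2^{-X}]$ is a product with one factor for each selected member. The factor is a fixed function of that member's class, and its mean over all good classes is $1-B/(2K)$. Maclaurin's inequality and the independence of the variables give
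$$\mathbb E[2^{-X}]\le\Big(1-\frac B{2K}\Big)^{|T|}\le e^{-2\lambda|T|/K}\le e^{-\lambda\nu/K}\,e^{-\ell^{1/15}},$$
where the last step uses $K<\ell^{5/6}$. By Markov's inequality and a union bound over the sets of colours,
$$\Pr[E_x]\le K^B\,2^{\ell^{1/20}}e^{-\ell^{1/15}}e^{-\lambda\nu/K}\le\ell^{-292}e^{-\lambda\nu/K}.$$
Here we used that $\ell>K$ and $K$ is large. This proves (1) for large tests.

**Small tests.** A *unit* is a free node, or a member of an own family, that meets the support of $x$. By Lemma 3(2), a unit has $s\le\ell^{1/10}\le K^{0.12}$ nodes. A family is *crowded* if its members are single nodes and more than $K/3$ of them are units. Units outside crowded families are *ordinary*.

We first show that, given the colours of any other units, the colouring of an ordinary unit is uniform on a set of at least $K^s/2$ colourings. This is clear for free nodes and for $s=1$.

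Let $s\ge2$. All tests within the unit are small. By $(\dagger)$ and Lemma 3(3), its good colourings are rigid, so their isomorphism classes have equal size. The conditional distribution is therefore uniform on the good colourings not excluded by the other units. Injective colourings are good, and there are at least $(1-s^2/K)K^s$ of them. The other units exclude at most $\ell\,s!\le K^{1.2+0.12s}\le K^{s-0.56}$ colourings. This proves the assertion.

Now choose $r$ ordinary units and one support node in each. Given the other units, the joint distribution on the chosen units is at most $2^r$ times the uniform distribution. Under the uniform distribution, condition also on all nodes of these units except the $r$ chosen nodes.

Failure of the test prescribes, for each colour, the sum of $x$ over the chosen nodes of that colour. It is possible only if at most $r$ of the prescribed sums are non-zero. A colour with prescribed sum zero cannot occur exactly once, so at most $r/2$ such colours occur. Hence at most $K^{r/2}(2r)^r$ assignments fail, and
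$$\Pr[E_x]\le(4r/\sqrt K)^r\le K^{-r/4}\qquad\text{if }r\le r_0:=\lfloor K^{1/4}/4\rfloor.\tag{2}$$
For $r=1$, at most one assignment fails, so $\Pr[E_x]\le2/K$.

Every small test has $z_x\ge K^{-351}$. If $\nu\le K$, it is therefore enough to show $\Pr[E_x]\le K^{-352}$. The following cases cover all small tests.

- *$\ell\le10^4$.* No family is crowded, so $\Pr[E_x]\le2/K$. Also $z_x\ge4/K$ and $e^{-\lambda\nu/K}\ge1/2$.
- *$\nu>K$.* Fewer than $3K^{1/5}$ families are crowded, so there are at least $r_0$ ordinary units. By (2), $\Pr[E_x]\le K^{-r_0/4}\le K^{-351}e^{-\lambda K^{1/5}}$. This suffices, since $\nu\le K^{6/5}$.
- *$\nu\le K$, $\ell>10^4$, and no family is crowded.* There are at least $\ell^{9/10}\ge1408$ ordinary units, and (2) gives $\Pr[E_x]\le K^{-352}$.
- *$\nu\le K$ and some family is crowded.* Suppose it has $h$ members in the support. Then $K/3<h\le m\le k=K-2\lambda$. The colours of these members form a uniformly random $h$-subset of $[K]$. Given the other variables, failure determines this subset. So $\Pr[E_x]\le\binom K{2\lambda}^{-1}\le K^{-352}$.

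This completes the proof of (1).

**Applying the local lemma.** By Lemma 3(1) and (2), each variable meets at most $\ell^{289}$ own tests of size $\ell$. The sum of $z_x$ over the own tests that meet one variable is therefore at most
$$\frac\lambda{2K}\sum_{\ell\ge2}\ell^{-2}\le\frac\lambda{2K}.$$
Since $1-z\ge e^{-2z}$ for $0\le z\le1/2$, inequality (1) gives the hypothesis of the local lemma. If $M$ has $w\ge1$ variables, the random colouring is valid with probability at least $e^{-\lambda w/K}$.

**Counting.** Let $\Gamma\le\mathrm{Aut}(M)$ consist of the permutations that fix the free nodes and permute the members of each own family by isomorphisms. Let $\iota$ be its index, and let $f$ be the number of free nodes. The colourings that satisfy (V3) form $K^f\prod\binom{N(M')}m$ orbits under $\Gamma$, where the product is over the own families. These orbits are equally likely in our experiment. Each isomorphism class of colourings consists of at most $\iota$ orbits of $\Gamma$, and of exactly $\iota$ if the colourings are rigid. Hence
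$$\iota N(M)\ge e^{-\lambda w/K}K^f\prod\binom{N(M')}m,\qquad \iota\rho(M)\le k^f\prod\binom{\rho(M')}m.$$
Divide the first inequality by the second. Each free node contributes $K/k\ge e^{2\lambda/K}$. Each family contributes at least $(N(M')/\rho(M'))^m\ge e^{2\lambda/K}$, by induction and $m\ge2$. Thus $N(M)/\rho(M)\ge e^{\lambda w/K}\ge e^{\lambda/K}$. □

It remains to pass the large tests. Their sizes span an unbounded number of scales, and the next lemma handles all scales with one palette.

**Lemma 5.** *For every positive integer $a$ there are $\ell_0$ and $q$ such that every $a$-sparse list of tests of size at least $\ell_0$ is passed by some $q$-colouring.*

*Proof.* Let $\ell_0$ be a sufficiently large integer. Group the tests by the interval $[\ell_0^{2^i},\ell_0^{2^{i+1}})$ that contains their size. Choose $p$ with $2^p\ge10(2a+3)$. It suffices to treat each residue class of $i$ modulo $p$ and take the product of the $p$ colourings.

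We may therefore assume that there are scales $\tau_1<\tau_2<\cdots$, with $\tau_1\ge\ell_0$ and $\tau_{j+1}\ge\tau_j^{10(2a+3)}$, such that the tests of scale $j$ have sizes in $[\tau_j,\tau_j^2)$. Each node lies in at most $\tau_j^{2a}$ supports of scale $j$.

**Conflict graphs.** Let $\Lambda_0$ be the edgeless graph on the nodes, and write $N_j[\cdot]$ for closed neighbourhoods in $\Lambda_j$. Obtain $\Lambda_j$ from $\Lambda_{j-1}$ by making $N_{j-1}[Z]$ a clique for every support $Z$ of scale $j$.

Closed neighbourhoods of nodes in $\Lambda_{j-1}$ have size at most $\Delta_j:=\tau_j^{1/10}$. This holds for $j=1$. If it holds for $j$, then the corresponding size in $\Lambda_j$ is at most $\Delta_j+\Delta_j^2\tau_j^{2a+2}\le\tau_j^{2a+3}\le\Delta_{j+1}$.

**Reserving nodes.** Starting at the largest scale, we choose disjoint sets $S_j$ with two properties:

- every support of scale $j$ contains at least $\sqrt{\tau_j}$ nodes of $S_j$;
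- $\bigcup_{i\ge j}S_i$ is independent in $\Lambda_{j-1}$.

Suppose $S_{>j}=\bigcup_{i>j}S_i$ has been chosen, and write $\tau=\tau_j$ and $\Delta=\Delta_j$. Call the nodes in $N_{j-1}[S_{>j}]$ *forbidden*. For a support $Z$ of scale $j$, the set $N_{j-1}[Z]$ is a clique of $\Lambda_j$, so it contains at most one node of $S_{>j}$. Hence $Z$ has at most $\Delta$ forbidden nodes.

Activate each non-forbidden node independently with probability $1/(2\Delta)$. Let $S_j$ consist of the active nodes with no active neighbour in $\Lambda_{j-1}$. This ensures disjointness and the second property. Each non-forbidden node enters $S_j$ with probability at least $1/(4\Delta)$.

Within $Z$, greedily choose at least $(\tau-\Delta)/\Delta^2$ non-forbidden nodes with disjoint closed neighbourhoods in $\Lambda_{j-1}$. They enter $S_j$ independently, and the expected number that do is at least $\tau^{0.7}/8\ge2\sqrt\tau$. So
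$$\Pr[\,|Z\cap S_j|<\sqrt\tau\,]\le e^{-\tau^{0.7}/64}.$$
This event is determined by the activations in $N_{j-1}[Z]$, so it shares variables with at most $\Delta^2\tau^{2a+2}$ other such events. The local lemma gives the required $S_j$.

**Assigning bits.** Put $b=5(2a+3)$. We construct a colouring $\beta$ with values in $\{0,1\}^b$. Set it to zero outside the sets $S_j$. Then choose it on $S_1,S_2,\dots$ in turn, using uniform random bits at each step.

Consider step $j$ and a test $x$ of scale $j$. Its support contains at most one node of $S_{>j}$. Let $\xi$ be the entry of $x$ at that node, or $0$ if there is none. Call $x$ *bad* if, for every $i\in[b]$,
$$\sum_{v\in S_1\cup\dots\cup S_j}x_v\,\beta_i(v)\in\{0,-\xi\}.$$
By the Littlewood-Offord bound, this has probability at most $(2\tau_j^{-1/4})^b\le\tau_j^{-(2a+3)}$, whatever the earlier choices were. The event shares variables with at most $\tau_j^{2a+2}$ others of scale $j$. By the local lemma, we can choose the bits on $S_j$ so that no test of scale $j$ is bad.

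Later steps add either $0$ or $\xi$ to each of these sums. At the end, every test $x$ therefore has $\langle x,\beta_i\rangle\ne0$ for some $i$. So $\beta$ passes it. □

*Proof of Theorem 1.* Suppose first that $k\ge k_0$. Relabel $G$ by its stable partition. This changes neither its automorphisms nor its equitable partitions, and it makes $G$ a piece of some level. By Lemma 4, $G$ has at least $\rho(G)$ pairwise non-isomorphic good $K$-colourings.

Let $c$ be one of them, and take the hierarchy given by $(\dagger)$. Then $c$ passes all small tests and makes the members of each heavy family pairwise non-isomorphic.

Let $V'$ be the set of nodes with colours in $[B]$, and restrict every large test to $V'$. By (V2), a test of size $\ell$ retains size at least $\ell^{1/20}>K^{0.06}$. By Lemma 3(1), the restricted tests are $5240$-sparse. Take $\ell_0$ and $q$ from Lemma 5 with $a=5240$, and enlarge $k_0$ so that $k_0^{0.06}\ge\ell_0$. We obtain a $q$-colouring $\beta$ of $V'$ that passes the restricted tests.

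Recolour each $v\in V'$ by $(c(v),\beta(v))$. The new colouring subdivides $c$, uses a fixed palette of at most $k+2\lambda+Bq$ colours, and passes all tests. By Lemma 3(3), it is individualizing.

The colouring $c$ can be read off from the new one, so non-isomorphic choices of $c$ give non-isomorphic results. Each result is rigid, so its isomorphism class contains $|\mathrm{Aut}(G)|$ individualizing colourings. Therefore
$$I_{k+2\lambda+Bq}(G)\ge\rho(G)\,|\mathrm{Aut}(G)|=R_k(G).$$
Both $I_k$ and $R_k$ are non-decreasing in $k$. Hence $C=k_0+2\lambda+Bq$ works for every $k\ge1$. □

### A.3 Theorem 2

*Proof.* In each isomorphism class, choose a graph $G_0$ and an individualizing $(D(G_0)+C)$-colouring $c_0$, which exists by Theorem 1. For each $G$ in the class, choose a permutation $\pi_G$ with $\pi_G\cdot G_0=G$. Define $\kappa(G)=\pi_G\cdot c_0$.

**Orbit-equivariance.** Consider any function that has the form $G\mapsto\pi_G\cdot y_0$ on each class, with $y_0$ a fixed labelling of $G_0$. For every permutation $\pi$, the map $\pi_{\pi\cdot G}^{-1}\,\pi\,\pi_G$ is an automorphism of $G_0$, so it preserves each orbit of $G_0$. Hence the function is orbit-equivariant. This applies to $\kappa$. It also applies to the model, because $g(G,\kappa(G))=\pi_G\cdot g(G_0,c_0)$ for every GNN $g$.

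**Universality.** Consider the finitely many coloured graphs $\pi\cdot(G_0,c_0)$ with $G_0$ in the domain of $f$. On them, define
$$\tilde f(\pi\cdot(G_0,c_0))=\pi\cdot f(G_0).$$
This is well defined because $(G_0,c_0)$ is rigid, and it is equivariant.

Take a GNN that computes the stable partition of the disjoint union of these graphs. Add a readout that gives each node the multiset of classes in its own graph. The partition is discrete on each graph. So if two graphs have the same multiset, matching nodes in the same class is an isomorphism. It follows that two nodes with the same class and the same multiset have the same value of $\tilde f$. A final MLP can interpolate these finitely many values.

The resulting GNN $g$ satisfies $g(G,\kappa(G))=\pi_G\cdot f(G_0)$. Since $f$ is orbit-equivariant, this has the same multiset of values as $f(\pi_G\cdot G_0)=f(G)$ on every orbit.

**Lower bound.** Suppose $g(G,h(G))$ has distinct values on the nodes of each orbit of $G$. If an automorphism of $(G,h(G))$ moved $v$ to $w\ne v$, these nodes would lie in one orbit of $G$ and would receive equal outputs from the equivariant function $g$. So $(G,h(G))$ is rigid.

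Let $m$ be the `max-orbit` of $h$ on $G$. Within each orbit separately, rename the values of $h(G)$ injectively into $[m]$. Automorphisms of $G$ preserve each orbit, so any automorphism that preserves this $m$-colouring also preserves $h(G)$. The colouring is therefore rigid, and $m\ge D(G)$. □
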